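\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Transfer Across Arbitrary Intervention Menus\\ When Only the Target Is Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal Bayesian optimization searches a menu of intervention sets for the best way to move a target variable, and an experiment often reveals nothing but that target. The menu can be exponentially large, so experiments on some sets must predict the others. Graph-coupled causal Bayesian optimization obtains such transfer by linearizing a model identified from observational data. We show that in linear Gaussian models the experiments alone suffice. For any menu of $M$ sets, each with at most $s$ of $p$ variables, every response can be predicted within $\epsilon$ from $p^2/\epsilon^2$ experiments, up to a factor polynomial in $s$, $\log M$ and the scale of the system. All experiments come from the menu. The graph may be unknown, confounding may be arbitrary, and no observational data are used. We then determine the minimax regret in terms of the causal rank $r$. Up to a polynomial in $s$ and a logarithm, it is $\min\{T,(rT)^{2/3},\sqrt{MT}\}$. The causal rank therefore controls regret independently of the menu size, but with exponent $2/3$ rather than $1/2$. Finally, no fixed kernel that covers the model class gives this transfer: its confidence intervals stay wide on every untried set.
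\end{abstract}

\section{Introduction}

Bayesian optimization saves expensive evaluations by using each one to predict many others. In causal Bayesian optimization (CBO), an evaluation is an experiment that fixes a set of variables at chosen values and records a target \cite{cbo,survey}. Feasibility and cost determine a menu of admissible sets. With $p$ manipulable variables and up to $s$ per experiment, the menu may contain $\binom ps$ sets or more, and a separate surrogate for each set is impractical.

All responses come from one causal system, so one hopes that the number of shared parameters can replace the menu size. Javidian \cite{source} gives this hope a precise form for linear Gaussian models. Linearizing the responses in the shared parameters yields a kernel of small \emph{causal rank} $r$. The resulting regret bound is of order $\sqrt{T\beta_T r\log T}$ plus the accumulated error of the observational estimate. It requires a known graph and effects that are identifiable from observations, and for a fixed observational sample its second term is linear in $T$. The bound thus leaves open how much the \emph{experiments} on one set can teach us about another.

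There are two obstacles. The responses are high-degree polynomials in the edge weights, and they can span a space of exponential dimension. Moreover, the target alone need not determine the weights, so there may be no reliable point at which to linearize.

We settle the question for linear Gaussian models, up to factors polynomial in the size of one experiment and logarithms.
\begin{enumerate}
\item \emph{Transfer is possible on every menu.} About $p^2/\epsilon^2$ experiments predict all responses within $\epsilon$ (Theorem~\ref{thm:main}). The learner sees only the target and never leaves the menu. It needs no graph, identifiability, faithfulness or observational data.
\item \emph{The rate cannot be improved.} About $p^2/\epsilon^2$ experiments are needed just to find a good intervention, even on a known, unconfounded graph with $O(p)$ edges (Theorem~\ref{thm:lower}).
\item \emph{The minimax regret has three regimes.} It equals $\min\{T,(rT)^{2/3},\sqrt{MT}\}$ up to the factors above (Theorem~\ref{thm:minimax}). No bound of the form $\mathrm{poly}(p)\,T^{c}$ with $c<2/3$ is possible.
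\item \emph{A fixed kernel cannot give this transfer.} On the graphs of our lower bound, a kernel that covers the models with moderate norm has information gain linear in $T$ until $T$ reaches $M$ (Proposition~\ref{prop:kernel}).
\end{enumerate}

\section{Related Work}

\noindent\textbf{Causal Bayesian optimization and causal bandits.}
The original CBO method fits one Gaussian process (GP) per intervention set \cite{cbo}. Couplings across sets appear in \cite{daggp,source}. Model-based CBO \cite{mcbo}, linear causal bandits \cite{varici,yan} and combinatorial causal bandits \cite{feng,fengxiong} have regret bounds that avoid the menu size, in some cases with an unknown graph. These methods observe the intermediate variables in each experiment and fit the mechanisms separately. That feedback is absent in our setting, as it is in the interventional rounds of \cite{source}.

\noindent\textbf{Combining experiments.}
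Linear relations between total effects and experimental effects were used by Eberhardt, Hoyer and Scheines \cite{ehs} and by Hyttinen, Eberhardt and Hoyer \cite{heh} to identify linear models with latent variables. Our Lemma~\ref{lem:identity} is a relation of their kind, and we claim no novelty for it. They measure all observable variables and aim to recover the model. Gupta and Hsu \cite{gupta} use similar equations to identify Markov chain choice models from the exact probabilities of selected assortments. Value injection queries \cite{angluin} reveal only the output of a circuit, but the learner may set any wires it likes. Other work predicts unseen combinations under additive-noise, factorization or sparse Fourier assumptions \cite{saeng,bravo,agarwal}.

\noindent\textbf{Statistical tools.}
We control errors in regressors by sample splitting, as in split-sample instrumental variables \cite{angrist}. Sampling from the unresolved items until a constant fraction can be inferred follows \cite{clarkson,kane}. The exponent $2/3$ arises because informative actions are costly, a mechanism also found in sparse linear bandits \cite{hao}.

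\noindent\textbf{Position of this work.}
To our knowledge, this is the first polynomial guarantee for arbitrary menus in linear causal models with target-only feedback and no observational identification. The main new step is a computable error certificate for an untried set. It is valid when the shared parameters are unidentified, and $O(p^2)$ random sets make it small on half of any menu in expectation.

\section{Transfer from the Target Alone}

\subsection{Motivation and departure from kernel coupling}

A finite-rank kernel writes each response as a linear function of shared parameters. We use a different kind of linearity. The coefficient vector of each response \emph{solves a linear system} whose entries are shared by the whole menu. Measuring that vector on one set gives exact linear constraints on the shared entries. We never solve for those entries. We only check whether the constraints collected so far determine the solution for another set.

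\subsection{Setup}

The variables follow a linear Gaussian structural equation model
\[
V=b+W^\top V+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega).
\]
Here $W_{ij}$ is the weight of the edge $i\to j$ in a directed acyclic graph. The covariance $\Omega$ is arbitrary, so any pattern of hidden confounding is allowed. Vertices $1,\dots,p$ are manipulable, and the target $Y=V_y$ is not. There may be any number of further vertices.

The menu $\mathcal E$ consists of $M$ subsets of $[p]$, each of size at most $s$, where $s\ge1$. A variable that occurs in no set is regarded as non-manipulable. An experiment is a pair $z=(S,x)$ with $S\in\mathcal E$ and $x\in\prod_{i\in S}\mathcal X_i$. It returns one independent draw of $Y$ under $do(V_S=x)$ and nothing else. The response and the regret are
\[
f(S,x)=\E[Y\mid do(V_S=x)],\qquad
R_T=\sum_{t=1}^T\Big(\max_z f(z)-f(z_t)\Big).
\]

To absorb intercepts, add a parentless vertex $0$ with $V_0=1$ and $W_{0j}=b_j$. Write $\bar S=S\cup\{0\}$, $\bar x=(1,x)$ and $k=s+1$. Let $G=(I-W)^{-1}$ on the enlarged graph. Its entry $G_{ij}$ is the sum, over directed paths from $i$ to $j$, of the product of the edge weights. In particular $G_{ii}=1$. Each submatrix $G_{\bar S\bar S}$ is unit triangular in a topological order, and hence invertible. The shared parameters are the total-effect vectors
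\[
\theta_i=(G_{i0},G_{i1},\dots,G_{ip},G_{iy})^\top\in\mathbb R^{p+2},\qquad i=0,\dots,p.
\]
Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive universal constants.

\subsection{Assumptions}

\begin{assumption}[Two levels]\label{ass:levels}
Each domain $\mathcal X_i\subset\mathbb R$ is compact and has at least two points. We choose the origin and unit of $V_i$ so that $\{-1,1\}\subseteq\mathcal X_i\subseteq[-1,1]$.
\end{assumption}

\textbf{Role of Assumption~\ref{ass:levels}.}
Two levels let us measure a slope for each variable in a set. Remark~\ref{rem:necessary} shows that transfer can fail completely with one level.

\begin{assumption}[Scale]\label{ass:scale}
The learner knows $\sigma$ and $\kappa$ such that $Y$ has variance at most $\sigma^2$ in every experiment and
\[
\max_{0\le i\le p}\|\theta_i\|\cdot\max_{S\in\mathcal E}\|G_{\bar S\bar S}^{-1}\|\le\kappa .
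\]
\end{assumption}

\textbf{Role of Assumption~\ref{ass:scale}.}
Both factors are at least $1$. Despite the matrix inverse, the assumption only bounds causal effects from above. The next lemma shows that $\kappa$ is polynomial whenever means stay bounded, whatever the depth of the graph.

\begin{lemma}[Bounded means suffice]\label{lem:scale}
Let $B\ge1$. Suppose that $V_1,\dots,V_p,Y$ have means in $[-B,B]$ under $do(V_U=x)$ for all $U\subseteq S\in\mathcal E$ and $x\in\{-1,1\}^U$. Then one can take $\kappa=B(1+B)\sqrt{k(p+2)}$.
\end{lemma}

\begin{proof}
The cases $U=\emptyset$ and $U=\{i\}$ bound every entry of every $\theta_i$ by $B$. Hence $\|\theta_i\|\le B\sqrt{p+2}$.

Let $R$ be the complement of $\bar S$. Block inversion gives
\[
G_{\bar S\bar S}^{-1}=I-D,\qquad D=W_{\bar S\bar S}+W_{\bar SR}(I-W_{RR})^{-1}W_{R\bar S}.
\]
The entry $D_{ij}$ sums the nontrivial paths from $i$ to $j$ with no interior vertex in $\bar S$. So the diagonal and column $0$ of $D$ vanish. For $j\in S$, column $j$ lists the coefficients of the affine map $x\mapsto\E[V_j\mid do(V_{S\setminus\{j\}}=x)]$. Its $\ell_1$ norm is the largest absolute value of this map over sign vectors, which is at most $B$. Therefore $\|I-D\|\le\|I-D\|_F\le(1+B)\sqrt k$.
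\end{proof}

\subsection{An exact relation between interventional means}

For $j\in\bar S$, let $\tau_{S,j}$ be the total weight of the paths from $j$ to $y$ that contain no other vertex of $\bar S$. These are the paths that survive the intervention, so
\begin{equation}\label{eq:response}
f(S,x)=\bar x^\top\tau_S .
\end{equation}
For $v\in\mathbb R^{\bar S}$, define $\phi(v)\in\mathbb R^{p+2}$ to have entry $v_j$ at $j\in\bar S$, entry $-1$ at $y$, and zeros elsewhere.

\begin{lemma}[Shared linear constraints]\label{lem:identity}
For all $S\in\mathcal E$, $i\in\bar S$ and $v\in\mathbb R^{\bar S}$,
\begin{equation}\label{eq:identity}
\theta_i^\top\phi(v)=\big[G_{\bar S\bar S}(v-\tau_S)\big]_i .
\end{equation}
\end{lemma}

\begin{proof}
Split each path from $i$ to $y$ at its last vertex in $\bar S$. This gives $G_{iy}=\sum_{j\in\bar S}G_{ij}\tau_{S,j}$. Substitute into $\theta_i^\top\phi(v)=\sum_{j\in\bar S}G_{ij}v_j-G_{iy}$.
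\end{proof}

Without noise, the lemma gives a transfer rule. Suppose that, for every $i\in\bar S$, the vector $\phi(v)$ is a linear combination of measured vectors $\phi(\tau_{S'})$ with $i\in\bar S'$. Those vectors are orthogonal to $\theta_i$. Thus \eqref{eq:identity} vanishes for every $i\in\bar S$, and $v=\tau_S$.

\begin{example}[Small experiments do not suffice]
Take a complete graph ordered as $1,2,3,y$, with $b=0$ and $G_{2y}=0$. Expressed through $G$, no response to one or two variables involves $G_{12}$. Yet
\[
\tau_{\{1,2,3\},1}=G_{1y}-G_{13}G_{3y}+G_{12}G_{23}G_{3y}.
\]
So one cannot simply estimate $G$ from pairs, even when all pairs are on the menu. Which sets are informative depends on the unknown model.
\end{example}

\subsection{Certified transfer under noise}\label{sec:phase}

Let $q$ be the least power of two with $q\ge k$, and let $n$ be a multiple of $q$. Stacking copies of the first $|\bar S|$ columns of a Sylvester--Hadamard matrix of order $q$ gives an $n\times|\bar S|$ sign matrix $X$. Its first column is all ones, and $X^\top X=nI$.

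A \emph{probe} of $S$ runs the $n$ experiments whose vectors $\bar x$ are the rows of $X$. From the outcomes $\mathbf Y$ it returns $\hat\tau=X^\top\mathbf Y/n$. The outcome variance does not depend on $x$, so
\begin{equation}\label{eq:probe}
\hat\tau\sim\mathcal N(\tau_S,\nu_SI),\qquad \nu_S\le\nu:=\sigma^2/n .
\end{equation}

A \emph{phase} on a nonempty family $\mathcal A\subseteq\mathcal E$ draws
\[
K=8(p+1)(p+2)
\]
sets $S_1,\dots,S_K$ independently and uniformly from $\mathcal A$. It probes each set twice and obtains $\hat\tau_j$ and $\hat\tau_j'$. For $i=0,\dots,p$, let $\Phi_i$ be the $K\times(p+2)$ matrix whose $j$th row is $\ind\{i\in\bar S_j\}\phi(\hat\tau_j)^\top$. Define $\Phi_i'$ in the same way from the second probes.

Fix $\beta>0$. For $S\in\mathcal A$ and $v\in\mathbb R^{\bar S}$, put
\begin{align}
\alpha_i(v)&=(\Phi_i^\top)^+\phi(v),\qquad
e_i(v)=\phi(v)-\Phi_i'^\top\alpha_i(v),\nonumber\\
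Q_S(v)&=\sum_{i\in\bar S}\Big(\|e_i(v)\|^2+\beta\nu\|\alpha_i(v)\|^2\Big),\label{eq:Q}
\end{align}
where $+$ denotes the pseudoinverse. The first probes propose a representation of $\phi(v)$ by measured vectors, and the second probes test it. The function $Q_S$ is a convex quadratic computed from data alone.

\begin{lemma}[The certificate is valid]\label{lem:sound}
Let $\beta\ge2(k+1)+4\log(kM/\delta')$. With probability at least $1-\delta'$, for all $S\in\mathcal A$ and all $v\in\mathbb R^{\bar S}$,
\[
\|v-\tau_S\|_1^2\le2k\kappa^2Q_S(v).
\]
\end{lemma}

\begin{proof}
Condition on the sampled sets and the first probes. By \eqref{eq:identity} and \eqref{eq:probe}, the vector $\zeta_i=\Phi_i'\theta_i$ has independent centered Gaussian entries, each of variance at most $\nu\|\theta_i\|^2$.

Fix $S$ and $i\in\bar S$. As $v$ varies, $\alpha_i(v)$ stays in a subspace of dimension at most $k+1$, and the conditioning fixes this subspace. Let $\Pi$ be the orthogonal projection onto it. Then $\|\Pi\zeta_i\|^2$ is stochastically dominated by $\nu\|\theta_i\|^2\chi^2_{k+1}$. Since $\E\exp(\chi^2_{k+1}/4)=2^{(k+1)/2}$, Markov's inequality gives
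\[
\Pr\big(\|\Pi\zeta_i\|^2>\beta\nu\|\theta_i\|^2\big)\le 2^{(k+1)/2}e^{-\beta/4}\le\frac{\delta'}{kM}.
\]
Take a union bound over $S$ and $i$. Outside the failure event, for every $v$,
\[
|\theta_i^\top\phi(v)|
=|\theta_i^\top e_i(v)+\zeta_i^\top\alpha_i(v)|
\le\|\theta_i\|\Big(\|e_i(v)\|+\sqrt{\beta\nu}\,\|\alpha_i(v)\|\Big).
\]
Square, sum over $i\in\bar S$, and apply \eqref{eq:identity}:
\[
\|G_{\bar S\bar S}(v-\tau_S)\|^2\le2\max_i\|\theta_i\|^2\,Q_S(v).
\]
Assumption~\ref{ass:scale} and $\|\cdot\|_1^2\le k\|\cdot\|^2$ complete the proof.
\end{proof}

Call $S\in\mathcal A$ \emph{certified} by the phase if
\begin{equation}\label{eq:cert}
\min_vQ_S(v)\le(80k^2+\beta)\nu .
\end{equation}

\begin{lemma}[One phase certifies half the family]\label{lem:half}
For every model and every nonempty $\mathcal A$, the expected number of certified sets is at least $|\mathcal A|/2$.
\end{lemma}

\begin{proof}
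For the analysis only, draw one more uniform set $S_*\in\mathcal A$ and two probes $\hat\tau_*,\hat\tau_*'$ of it. The set $S_*$ is independent of the phase. It therefore suffices to show that
\begin{equation}\label{eq:ghost}
\Pr\big(Q_{S_*}(\hat\tau_*)\le(80k^2+\beta)\nu\big)\ge\tfrac12 .
\end{equation}

Append the corresponding row, indexed by $*$, to $\Phi_i$ and to $\Phi_i'$. Call the results $\tilde\Phi_i$ and $\tilde\Phi_i'$. Let $P_i$ be the orthogonal projection onto the column space of $\tilde\Phi_i$, and set
\[
h_i=(P_i)_{**},\qquad E_i=\tilde\Phi_i-\tilde\Phi_i'.
\]
For a matrix $A$, write $A_*$ for its row $*$, viewed as a column vector.

The $K+1$ triples $(S_j,\hat\tau_j,\hat\tau_j')$ are exchangeable. Hence
\begin{align*}
\E\sum_{i=0}^ph_i&=\frac{\E\sum_i\operatorname{rank}\tilde\Phi_i}{K+1}\le\frac{(p+1)(p+2)}{K+1}\le\frac18,\\
\E\sum_{i=0}^p\|(P_iE_i)_*\|^2&=\frac{\E\sum_i\|P_iE_i\|_F^2}{K+1}
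\le\frac{\E\sum_i\|E_i\|_F^2}{K+1}
=\E\sum_{i=0}^p\|(E_i)_*\|^2\le2k^2\nu .
\end{align*}
The last step uses $\sum_i\|(E_i)_*\|^2=|\bar S_*|\,\|\hat\tau_*-\hat\tau_*'\|^2$ and \eqref{eq:probe}. By Markov's inequality, each of the following bounds fails with probability at most $1/4$:
\begin{equation}\label{eq:good}
\sum_ih_i\le\frac12,\qquad
\sum_i\Big(8\|(P_iE_i)_*\|^2+2\|(E_i)_*\|^2\Big)\le80k^2\nu .
\end{equation}

Assume both bounds hold, and fix $i\in\bar S_*$. Define $\alpha\in\mathbb R^K$ by $\alpha_j=(P_i)_{j*}/(1-h_i)$. Row $*$ of the identity $P_i\tilde\Phi_i=\tilde\Phi_i$ says that $\Phi_i^\top\alpha=\phi(\hat\tau_*)$. Column $*$ of $P_i$ lies in the column space of $\tilde\Phi_i$, so $\alpha$ lies in the column space of $\Phi_i$. Thus $\alpha$ is the minimum-norm solution, that is, $\alpha=\alpha_i(\hat\tau_*)$.

Column $*$ of $P_i$ has squared norm $h_i$, so
\[
\|\alpha_i(\hat\tau_*)\|^2=\frac{h_i-h_i^2}{(1-h_i)^2}\le2h_i .
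\]
Moreover,
\[
e_i(\hat\tau_*)=(\Phi_i-\Phi_i')^\top\alpha=\frac{(P_iE_i)_*-h_i(E_i)_*}{1-h_i},
\]
which gives $\|e_i(\hat\tau_*)\|^2\le8\|(P_iE_i)_*\|^2+2\|(E_i)_*\|^2$. Summing over $i\in\bar S_*$ and using \eqref{eq:good} proves \eqref{eq:ghost}.
\end{proof}

The proof uses only the rank of the noisy design, never its smallest singular value. This is why weak effects and cancellations do no harm.

\subsection{Uniform prediction and regret}

\begin{theorem}[Transfer on an arbitrary menu]\label{thm:main}
Let Assumptions~\ref{ass:levels} and~\ref{ass:scale} hold. Let $0<\epsilon\le\sigma$, $0<\delta\le1/2$ and $\iota=\log(2M/\delta)$. There is a procedure that, without knowing the graph and without observational data, performs at most
\begin{equation}\label{eq:N}
C\,\kappa^2s(s^2+\iota)\,\iota\cdot\frac{\sigma^2p^2}{\epsilon^2}
\end{equation}
experiments from the menu and returns $\hat f$ such that
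\[
\Pr\Big(\max_z|\hat f(z)-f(z)|\le\epsilon\Big)\ge1-\delta .
\]
It tries at most $Cp^2\iota$ distinct intervention sets.
\end{theorem}

\begin{proof}
Set
\begin{equation}\label{eq:tuning}
n_{\rm ph}=\Big\lceil\log_2\frac{2M}\delta\Big\rceil,\quad
\beta=2(k+1)+4\log\frac{2kMn_{\rm ph}}{\delta},\quad
n=q\Big\lceil\frac{2k(80k^2+\beta)\kappa^2\sigma^2}{q\epsilon^2}\Big\rceil .
\end{equation}
Start with $\mathcal A=\mathcal E$ and run up to $n_{\rm ph}$ phases, each with fresh experiments. After a phase, remove every certified set $S$ from $\mathcal A$. For such a set put $\hat f(S,x)=\bar x^\top v_S$, where $v_S$ minimizes $Q_S$.

Apply Lemma~\ref{lem:sound} to each phase, conditionally on the earlier ones, with $\delta'=\delta/(2n_{\rm ph})$. With probability at least $1-\delta/2$, every removed set satisfies
\[
\|v_S-\tau_S\|_1^2\le2k\kappa^2(80k^2+\beta)\nu\le\epsilon^2 .
\]
By \eqref{eq:response}, its response is then within $\epsilon$ at every $x$.

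By Lemma~\ref{lem:half}, the final family has expected size at most $M2^{-n_{\rm ph}}\le\delta/2$. It is therefore empty with probability at least $1-\delta/2$.

The procedure tries at most $Kn_{\rm ph}$ sets and performs at most $2Kn_{\rm ph}n$ experiments. Since $K=O(p^2)$, $n_{\rm ph}=O(\iota)$, $\beta=O(s+\iota)$ and $q<2k$, this gives \eqref{eq:N}.
\end{proof}

Because $\log M\le s\log(p+1)$, the bound is polynomial even when $s=p$. Since $\hat f$ is uniformly accurate, the same data also optimize the response minus any known intervention cost.

For regret statements, call a model \emph{normalized} if its outcome variances are at most $4$ and $|f|\le2$.

\begin{corollary}[Regret]\label{cor:regret}
Let Assumptions~\ref{ass:levels} and~\ref{ass:scale} hold, and put $\iota=\log(4MT)$ and $\Lambda=\kappa^2s(s^2+\iota)\iota$. There is a learner, using neither the graph nor observational data, such that on every normalized model
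\[
\E R_T\le C\min\Big\{T,\ \Lambda^{1/3}(pT)^{2/3},\ s\sqrt{MT\iota}\Big\}.
\]
\end{corollary}

\begin{proof}
The learner knows all three bounds, so it suffices to achieve each separately. The first holds because a round costs at most $4$.

For the second, let $\epsilon=(\Lambda p^2/T)^{1/3}$. If $\epsilon>1$, the first bound is smaller. Otherwise run Theorem~\ref{thm:main} with $\sigma=2$ and $\delta=1/(2T)$, and then repeat a maximizer of $\hat f$. The expected regret is at most $C\Lambda p^2/\epsilon^2+2\epsilon T+2$, which has the stated order.

For the third, we use \cite[Thm.~22.1]{book}. A linear bandit with $A$ actions in dimension $d$, bounded gaps and bounded sub-Gaussian noise admits expected regret $O(\sqrt{dT\log(AT)})$. Treat the vectors $\tau_S$ as unrelated parameters and play only sign vectors, which include an optimum. Then $d\le kM$ and $A\le2^sM$.
\end{proof}

\subsection{Lower bounds}

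A set $S$ is \emph{minimal} if each $i\in S$ has a directed path to $y$ that avoids $S\setminus\{i\}$ \cite{lee}. Menus of minimal sets are standard in CBO \cite{cbo,source}.

\begin{theorem}[Limits of transfer]\label{thm:lower}
Let $s\ge4$ be even, $m\ge2$ and $4\le M\le m^{s/2}$. There is a graph with at most $sm$ manipulable variables and at most $4sm$ edges, together with a menu of $M$ minimal sets of size $s$, with the following property. Take any domains satisfying Assumption~\ref{ass:levels}. Take any learner that knows the graph and receives any fixed finite number of observational samples of all variables.
\begin{enumerate}
\item[(a)] For every $T$, some model on this graph forces
\[
\E R_T\ge\frac1{11s}\min\big\{T,\ (mT)^{2/3},\ \sqrt{MT}\big\}.
\]
\item[(b)] Let $0<\epsilon\le1/(2s)$. If the learner performs at most $\min\{M,m^2\}/(24s^2\epsilon^2)$ experiments, then on some model it returns an $\epsilon$-optimal intervention with probability at most $5/8$.
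\end{enumerate}
In both parts the model is normalized, has $\kappa\le2s$ and $b=0$, and has diagonal positive definite $\Omega$.
\end{theorem}

\begin{proof}
\emph{Step 1: the models.}
Write $s=2L+2$. The manipulable variables are a root $H_0$, pairs $A^+_{\ell j},A^-_{\ell j}$ for $\ell\in[L]$ and $j\in[m]$, and $Z_1,\dots,Z_m$. The other variables are $H_1,\dots,H_L$ and $Y$. Fix $0<\Delta\le1/s$. For a hidden word $w\in[m]^{L+1}$, the structural equations, with noise omitted, are
\begin{align*}
A^\pm_{\ell j}&=-\ind\{j=w_\ell\}\,H_{\ell-1},\\
H_\ell&=H_{\ell-1}+\tfrac12\big(A^+_{\ell w_\ell}+A^-_{\ell w_\ell}\big),\\
Z_j&=-\ind\{j=w_{L+1}\}\,(L+1)\Delta H_L,\\
Y&=\frac1{L+1}\Big(\sum_{\ell,j}\tfrac12\big(A^+_{\ell j}-A^-_{\ell j}\big)+\sum_jZ_j\Big)+\Delta H_L .
\end{align*}
In each layer, the variables selected by $w$ cancel the upstream signal unless they are intervened on. The known graph is the union of these graphs over $w$. It has $6Lm+2m+L+1\le4sm$ edges.

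A word $a\in[m]^{L+1}$ defines the set
\[
S_a=\{H_0,Z_{a_{L+1}}\}\cup\{A^+_{\ell a_\ell},A^-_{\ell a_\ell}:\ell\in[L]\}.
\]
This set is minimal: $H_0$ reaches $Y$ through $H_1,\dots,H_L$, and its other members are parents of $Y$. Choose a family $\mathcal W$ of $M$ words in which each value of the last two letters occurs at most $\lceil M/m^2\rceil$ times. The menu is $\{S_a:a\in\mathcal W\}$, and $w$ ranges over $\mathcal W$.

\emph{Step 2: the responses.}
Denote the assigned values by $u_0$ for the root, $x^\pm_\ell$ for the pairs, and $x_Z$ for the last variable. Put
\[
u_\ell=\tfrac12(x_\ell^++x_\ell^-),\qquad
f_0(x)=\frac1{L+1}\Big(\sum_{\ell=1}^L\tfrac12(x^+_\ell-x^-_\ell)+x_Z\Big).
\]
Under $(S_a,x)$ we have $\E H_\ell=\ind\{a_\ell=w_\ell\}(\E H_{\ell-1}+u_\ell)$. The two members of a free pair have equal means. If $Z_{w_{L+1}}$ is free, it cancels the term $\Delta H_L$. The response is therefore $f_w=f_0+\Delta g_w$, where
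\begin{equation}\label{eq:g}
g_w(a,x)=u_0\ind\{a=w\}+\sum_{\ell=1}^Lu_\ell\,\ind\{a_j=w_j\text{ for all }j\ge\ell\}.
\end{equation}
In particular $|f_w|\le3/2$.

Let $\lambda(x)=1-f_0(x)\in[0,2]$ and $U=\sum_{\ell=1}^L|u_\ell|$. Since $|u_\ell|+\frac12(x_\ell^+-x_\ell^-)\le1$, we have $U\le(L+1)\lambda(x)$. Also $U\le L$. The value $1+\Delta$ is attained at $a=w$, $u_0=x_Z=1$, $x_\ell^\pm=\pm1$. As $\Delta U\le\lambda(x)/2$, it follows that
\begin{equation}\label{eq:gap}
\max_zf_w(z)-f_w(a,x)\ge\Delta\ind\{a\ne w\}+\tfrac12\lambda(x).
\end{equation}
The sum in \eqref{eq:g} vanishes unless $a$ and $w$ share their last two letters. Hence, for each $(a,x)$,
\begin{equation}\label{eq:info}
\frac1M\sum_{w\in\mathcal W}g_w(a,x)^2
\le\frac2M+2U^2\Big(\frac1M+\frac1{m^2}\Big)
\le\frac{s^2}2\Big(\frac1M+\frac{\lambda(x)}{m^2}\Big).
\end{equation}

\emph{Step 3: the scale.}
Number the layers of manipulable variables $0,\dots,L+1$. By the cancellations, the only nonzero total effects between distinct manipulable variables join the selected variables of consecutive layers. They equal $-1$ from the root to the first pair, $-1/2$ between pairs, and $-(L+1)\Delta/2$ from the last pair to $Z_{w_{L+1}}$. Total effects on $Y$ are at most $1/2$ in absolute value. Thus $\|\theta_i\|\le2$.

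Write $G_{\bar S\bar S}=I-F$. The nonzero blocks of $F$ join consecutive layers. The block leaving the root has norm at most $\sqrt2$, and the others have norm at most $1$. So $\|F^j\|\le\sqrt2$ for all $j\ge1$, and $F^{L+2}=0$. This gives $\|G_{\bar S\bar S}^{-1}\|\le1+\sqrt2(L+1)\le s$, so we may take $\kappa=2s$.

\emph{Step 4: the noise.}
List the $n_V$ variables in a topological order of the known graph, with $Y$ last. Give the $j$th variable independent noise of standard deviation $\omega^{n_V-j}$. If each variable is divided by this number, the weight of $i\to j$ becomes $W_{ij}\omega^{j-i}$. So as $\omega\to0$, the rescaled observational law tends in total variation to $\mathcal N(0,I)$ for every $w$. Every outcome variance tends to $1$, and the responses do not change.

Consider the \emph{ideal} interaction in which the rescaled observational samples are standard Gaussian and the outcomes are $\mathcal N(f_w,1)$. The numbers of samples and experiments are finite. For small enough $\omega$, coupling them one at a time shows that the real and ideal interactions are within total variation $1/8$, for every $w$ and every learner. The model is then also normalized. We now work with the ideal interaction. Let $\mathbb P_w$ denote its law, and let $\mathbb P_0$ denote its law when the response is $f_0$.

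\emph{Step 5: part (a).}
Take
\[
\Delta=\frac1{2s}\min\Big\{1,\ \Big(\frac{m^2}T\Big)^{1/3},\ \sqrt{\frac MT}\Big\}.
\]
Halt the learner just before any experiment that would make $\sum_t\lambda(x_t)$ exceed $\Delta T$. For the halted learner, the chain rule for relative entropy and \eqref{eq:info} give
\[
\frac1M\sum_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)
=\frac{\Delta^2}2\,\E_0\sum_t\frac1M\sum_wg_w(a_t,x_t)^2
\le\frac{\Delta^2s^2}4\Big(\frac TM+\frac{\Delta T}{m^2}\Big)\le\frac18 .
\]
By the Pinsker and Jensen inequalities, the average total variation between $\mathbb P_0$ and $\mathbb P_w$ is at most $1/4$.

Let $\mathcal F_w$ be the event that the learner is not halted and uses $S_w$ in more than $T/2$ rounds. These events are disjoint, so
\[
\frac1M\sum_w\mathbb P_w(\mathcal F_w)\le\frac1M+\frac14\le\frac12 .
\]
Outside $\mathcal F_w$, inequality \eqref{eq:gap} shows that the original learner has regret at least $\Delta T/2$. For some $w$ this happens with probability at least $1/2-1/8$ in the real interaction. Thus $\E R_T\ge3\Delta T/16$, which proves (a).

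\emph{Step 6: part (b).}
Take $\Delta=2\epsilon$. By \eqref{eq:gap}, an $\epsilon$-optimal intervention must use $S_w$. With $N$ experiments and $\lambda\le2$, the average relative entropy is at most
\[
\epsilon^2s^2N\Big(\frac1M+\frac2{m^2}\Big)\le\frac18 .
\]
The events ``the answer uses $S_w$'' are disjoint. As in Step 5, for some $w$ this event has probability at most $1/2$ under $\mathbb P_w$. Its probability in the real interaction is at most $5/8$.
\end{proof}

For $M\ge m^2$, part (b) shows that the factor $p^2/\epsilon^2$ in Theorem~\ref{thm:main} is necessary. In part (a), take $m=2$ and $M=T=2^{s/2}$. Then $p$ and $\kappa$ are $O(\log T)$ while the regret is $\Omega(T^{2/3}/\log T)$. This excludes every bound $\mathrm{poly}(p,\kappa)\,T^c$ with $c<2/3$.

These models have identifiable effects, but they vary so little without intervention that observational estimates are poor. The theorem is therefore consistent with the regret bound of \cite{source}. It shows that the observational estimation term in that bound cannot simply be dropped, whatever the algorithm.

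\begin{remark}[Two levels are necessary]\label{rem:necessary}
Restrict each $A^\pm_{\ell j}$ to the single value $\pm1$. Then \eqref{eq:g} becomes $u_0\ind\{a=w\}$, and the average relative entropy in Step 6 is at most $2\epsilon^2N/M$. So $\Omega(M/\epsilon^2)$ experiments are needed, as if the sets were unrelated.
\end{remark}

\subsection{Minimax regret in terms of the causal rank}

For a graph and a menu, let $r$ be the maximal rank of the derivative of the polynomial map
\[
W\longmapsto(\tau_{S,i})_{S\in\mathcal E,\ i\in S}.
\]
This is the rank of the kernel of \cite{source} at a generic linearization point, when the shared parameters are the edge weights and their covariance is nonsingular. It is at most the number of edges.

\begin{lemma}[The rank bounds the number of variables]\label{lem:rank}
If all sets in the menu are minimal, then $p\le r$.
\end{lemma}

\begin{proof}
Give every edge a positive weight. By minimality, $\tau_{S,i}>0$ whenever $i\in S$. For $\eta\in\mathbb R^p$, extended by zero to the other vertices, replace each $W_{jl}$ by $e^{\eta_j-\eta_l}W_{jl}$. The weight of every path from $i$ to $y$ is multiplied by $e^{\eta_i}$. Hence at $\eta=0$ we have $\partial\tau_{S,i}/\partial\eta_j=\ind\{i=j\}\tau_{S,i}$. These $p$ derivative vectors have disjoint nonempty supports, so they are linearly independent.
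\end{proof}

For a known graph and menu, consider the minimax expected regret over normalized models with $\kappa\le2s$. Let $\mathfrak R(r,s,M,T)$ be its supremum over graphs and menus of causal rank at most $r$ that have at most $M$ sets, all minimal and of size at most $s$. Domains satisfy Assumption~\ref{ass:levels}.

\begin{theorem}[Three regimes]\label{thm:minimax}
Let $s\ge4$ be even, $r\ge8s$ and $4\le M\le\lfloor r/(4s)\rfloor^{s/2}$. For every $T\ge1$,
\[
c\,s^{-5/3}\le
\frac{\mathfrak R(r,s,M,T)}{\min\{T,\ (rT)^{2/3},\ \sqrt{MT}\}}
\le C\,s^{5/3}\log^{2/3}(4MT).
\]
The upper bound holds for every $M$ and without knowledge of the graph. The lower bound persists with any fixed number of observational samples.
\end{theorem}

\begin{proof}
For the upper bound, use Corollary~\ref{cor:regret} with $\kappa=2s$, so that $\Lambda\le Cs^5\iota^2$, and apply Lemma~\ref{lem:rank}. For the lower bound, use Theorem~\ref{thm:lower}(a) with $m=\lfloor r/(4s)\rfloor\ge r/(8s)$. Its graph has at most $r$ edges, and hence causal rank at most $r$.
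\end{proof}

The middle term is the smallest when $r^2\le T\le M^3/r^4$. Up to the factors in the theorem, this is the range of horizons in which transfer improves worst-case regret. For an exponentially large menu, the range is exponentially long.

\subsection{Comparison with Gaussian process surrogates}

Frequentist GP-UCB bounds have the form $\sqrt{T\beta_T\gamma_T}$. Here $\gamma_T$ is the maximum information gain, and $\beta_T$ is at least of order $1+\rho^2$, where $\rho$ bounds the reproducing kernel Hilbert space (RKHS) norm of the response \cite{srinivas}. We show that no choice of kernel makes such a bound independent of the menu size and sublinear in $T$. We take the GP noise variance to be $1$.

\begin{proposition}[A covering kernel does not transfer]\label{prop:kernel}
Fix the graph and menu of Theorem~\ref{thm:lower}. Let a prior mean $\mu_0$ and a kernel $\mathsf k$ satisfy $\|f-\mu_0\|_{\mathsf k}\le\rho$ for every normalized model on this graph with $\kappa\le2s$. Then, after any experiments, every untried set contains a query $z$ whose posterior standard deviation satisfies $\rho\,\mathrm{sd}(z)\ge1/(2s)$. Consequently,
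\[
(1+\rho^2)\,\gamma_T\ge\frac{\min\{T,M\}}{8s^2}.
\]
\end{proposition}

\begin{proof}
Take $\Delta=1/s$. Reverse the signs of the weights on all edges $H_{\ell-1}\to A^\pm_{\ell j}$ and $A^\pm_{\ell j}\to H_\ell$. The new model obeys the same bounds. Its response $f_w^-$ is obtained by replacing $u_\ell$ with $-u_\ell$ in \eqref{eq:g} for $\ell\ge1$. The function $f_0$ is also an admissible response, obtained with $\Delta=0$. Therefore
\[
\psi_w:=\tfrac12(f_w+f_w^-)-f_0=\frac{u_0}s\,\ind\{a=w\}
\quad\text{satisfies}\quad\|\psi_w\|_{\mathsf k}\le2\rho .
\]

After queries $z_1,\dots,z_t$, the posterior variance is
\[
\mathrm{sd}(z)^2=\min_{\xi\in\mathbb R^t}\Big\{\Big\|\mathsf k(z,\cdot)-\sum_j\xi_j\mathsf k(z_j,\cdot)\Big\|_{\mathsf k}^2+\|\xi\|^2\Big\}.
\]
If $S_w$ is untried, then $\psi_w$ vanishes at every $z_j$. The reproducing property then gives $|\psi_w(z)|\le2\rho\,\mathrm{sd}(z)$. A query on $S_w$ with $u_0=1$ proves the first claim.

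Now make such queries on $\min\{T,M\}$ distinct sets. Their information gain is $\frac12\sum_t\log(1+\mathrm{sd}_{t-1}(z_t)^2)$ \cite[Lemma~5.3]{srinivas}. Since $\log(1+v)\ge v/(1+v)$, each logarithm is at least $1/(1+4s^2\rho^2)\ge1/(4s^2(1+\rho^2))$.
\end{proof}

The functions $\psi_w$ are linearly independent. So any parameterization in which all these responses are exactly linear has dimension at least $M$, although the causal rank is at most $4sm$. An RKHS ball is convex, and averaging two causal models can erase the partial signals that lead to the best set. The certificate \eqref{eq:Q} uses the fact that all data come from one model. The proposition does not restrict adaptive kernels that stop covering models already refuted by the data.

\section{Algorithm}

\subsection{Certified transfer}

We collect the procedure of Theorem~\ref{thm:main}. Its inputs are the menu, the domains, $\sigma$, $\kappa$, $\epsilon$ and $\delta$.
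\begin{enumerate}
\item Choose $n_{\rm ph}$, $\beta$ and $n$ by \eqref{eq:tuning}, and set $\mathcal A=\mathcal E$.
\item Repeat the following at most $n_{\rm ph}$ times, stopping if $\mathcal A$ is empty.
\begin{enumerate}
\item Draw $K$ sets uniformly with replacement from $\mathcal A$, and probe each twice.
\item For each $S\in\mathcal A$, compute a minimizer $v_S$ of \eqref{eq:Q}.
\item If \eqref{eq:cert} holds, record $\hat f(S,x)=\bar x^\top v_S$ and remove $S$ from $\mathcal A$.
\end{enumerate}
\item Set $\hat f=0$ on any remaining sets. Return $\hat f$ and a maximizer of it.
\end{enumerate}

\subsection{Soundness}

By Theorem~\ref{thm:main}, the returned intervention is $2\epsilon$-optimal with probability at least $1-\delta$. The predictions are also usable before the procedure ends. On the event of Lemma~\ref{lem:sound}, each current set has error at most $\kappa\sqrt{2kQ_S(v_S)}$, whether or not it has been tried or certified.

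\subsection{Complexity analysis}

The $i$th summand of $Q_S(v)$ equals $\phi(v)^\top\Gamma_i\phi(v)$ for a matrix $\Gamma_i$ of order $p+2$ that does not depend on $S$. Computing all the $\Gamma_i$ takes $O(Kp^3)=O(p^5)$ arithmetic operations per phase. Each set then needs $O(s^3)$ operations to assemble and minimize its quadratic. Apart from averaging the outcomes, the total is
\[
O\big((p^5+Ms^3)\log(2M/\delta)\big).
\]
The menu size thus enters the computation linearly, as in an acquisition sweep. It enters the number of experiments only through its logarithm.

\section{Conclusion}

In a linear Gaussian causal system with bounded means, polynomially many target-only experiments predict every intervention on any menu, provided each variable can be set to two levels. Neither the graph nor observational identification is needed. The causal rank proposed in \cite{source} does govern the worst-case difficulty, through about $r^2/\epsilon^2$ experiments and regret $(rT)^{2/3}$ on large menus. Attaining these rates requires going beyond a fixed kernel. Our results are theoretical and rely on exact linearity. The sharp dependence on $s$ and $\kappa$ remains open, as does the question of which implicitly described menus allow running time polynomial in $p$.

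\begin{thebibliography}{99}
\bibitem{cbo} V. Aglietti, X. Lu, A. Paleyes and J. Gonz\'alez. Causal Bayesian optimization. \emph{AISTATS}, 2020.
\bibitem{survey} C. Huang, T. T. Le, Z. Ma and H. Tran. Causal Bayesian optimization: Foundations, methods, and applications. arXiv:2609.24112, 2026.
\bibitem{source} M. A. Javidian. Transferring information across interventions in causal Bayesian optimization. arXiv:2606.01457, 2026.
\bibitem{daggp} V. Aglietti, T. Damoulas, M. \'Alvarez and J. Gonz\'alez. Multi-task causal learning with Gaussian processes. \emph{NeurIPS}, 2020.
\bibitem{mcbo} S. Sussex, A. Makarova and A. Krause. Model-based causal Bayesian optimization. \emph{ICLR}, 2023.
\bibitem{varici} B. Varici, K. Shanmugam, P. Sattigeri and A. Tajer. Causal bandits for linear structural equation models. \emph{JMLR}, 2023.
\bibitem{yan} Z. Yan and A. Tajer. Linear causal bandits: Unknown graph and soft interventions. \emph{NeurIPS}, 2024.
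\bibitem{feng} S. Feng and W. Chen. Combinatorial causal bandits. \emph{AAAI}, 2023.
\bibitem{fengxiong} S. Feng, N. Xiong and W. Chen. Combinatorial causal bandits without graph skeleton. arXiv:2301.13392, 2023.
\bibitem{ehs} F. Eberhardt, P. O. Hoyer and R. Scheines. Combining experiments to discover linear cyclic models with latent variables. \emph{AISTATS}, 2010.
\bibitem{heh} A. Hyttinen, F. Eberhardt and P. O. Hoyer. Learning linear cyclic causal models with latent variables. \emph{JMLR}, 2012.
\bibitem{gupta} A. Gupta and D. Hsu. Parameter identification in Markov chain choice models. arXiv:1706.00729, 2017.
\bibitem{angluin} D. Angluin, J. Aspnes, J. Chen and Y. Wu. Learning a circuit by injecting values. \emph{J. Comput. Syst. Sci.}, 2009.
\bibitem{saeng} S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. arXiv:2005.11528, 2020.
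\bibitem{bravo} G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler and R. Silva. Intervention generalization: A view from factor graph models. arXiv:2306.04027, 2023.
\bibitem{agarwal} A. Agarwal, A. Agarwal and S. Vijaykumar. Synthetic combinations: A causal inference framework for combinatorial interventions. arXiv:2303.14226, 2023.
\bibitem{angrist} J. D. Angrist and A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econ. Stat.}, 1995.
\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem{kane} D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{hao} B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. \emph{NeurIPS}, 2020.
\bibitem{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
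\bibitem{lee} S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? \emph{NeurIPS}, 2018.
\bibitem{srinivas} N. Srinivas, A. Krause, S. M. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Trans. Inf. Theory}, 2012.
\end{thebibliography}

\end{document}
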